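# REWIND: Regressing Relative Rewards Is Tractable with a Known Sampler and Hard Without One

Claude

*Autonomous unpublished manuscript*

## Abstract

REBEL reduces reinforcement learning (RL) to regressing reward differences on the log-probabilities of a policy, and its guarantee assumes that this regression gets solved. For an autoregressive policy the regression is nonconvex, even if only the last layer is trained. We show that its difficulty depends on whether the learner knows how its data were sampled. We study autoregressive linear softmax policies under realizability, coverage and nondegenerate features, where polynomially many samples always suffice. If the learner can run the sampler, or is told the sampling probabilities, our algorithm REWIND solves the regression in polynomial time from one fixed batch of outcome rewards. Without this information, and assuming that learning parity with noise is hard, no polynomial-time learner can improve appreciably on the base model. This holds even when every response has the same probability as under the base model up to a factor $1\pm\delta$, for an inverse-polynomial $\delta$. For statistical query algorithms we prove an unconditional separation in which the data cover every policy in the class with constant concentrability. Self-generated data therefore have a computational advantage that coverage does not account for.

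## 1 Introduction

Several methods for fine-tuning generative models replace RL by supervised learning in the parameters of the policy. DPO (Rafailov et al., 2023) uses classification, and REBEL (Gao et al., 2024) uses least squares on the reward difference between two responses. Gao et al. prove that a small regression error lets REBEL compete with every policy that its data cover. The source of the data enters their bound through a single concentrability coefficient.

This leaves two matters unexplained. The first is whether the regression can be solved. It is convex for a softmax over entire responses, but language models normalize after every token, and then it is not. The second is why a model's own samples work so well. Gao et al. report a length-controlled win rate of 44.9% for DPO on one batch generated by the base model, against about 28% on a third-party dataset. Those runs differ in several ways, and theory usually attributes such gaps to coverage. We ask: ***if two datasets have the same coverage, can it still matter who generated them?***

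It can, and the reason is computational. Pairing two responses cancels the partition function of the prompt, but it leaves one partition function for every later token. ***A learner that can resample its data can remove these terms one position at a time. For a learner that cannot, they can act as a confounder that no efficient algorithm detects.*** We make four contributions.

1. **We solve the regression in polynomial time.** REWIND takes $H$ Gauss–Newton steps on growing suffixes of a length-$H$ response. It needs one noisy outcome reward per prompt, with no critic, warm start or further reward queries (Theorem 1).

2. **We show that the sampler is statistically unnecessary.** The global minimizer of the REBEL loss recovers the target policy from polynomially many logged pairs (Claim 2).

3. **We prove that it is computationally necessary.** Under the learning parity with noise (LPN) assumption, there are logs that are almost exactly on-policy on which every efficient learner earns reward about $1/2$, while the target earns about $1$ (Theorem 2). The result covers every loss function and every output representation.

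4. **We give an unconditional separation under REBEL's own notion of coverage.** Statistical query algorithms need superpolynomial resources even when every policy in the class has constant sequence-level concentrability (Theorem 3).

Both sides of the separation are offline problems with the same distribution of responses and rewards. Storing one number with each response, its sampling probability, turns the hard problem into the easy one.

## 2 REWIND: REgression With INdependent Decodings

A prompt is $x\sim\rho$ and a response is $y=(a_1,\dots,a_H)$. The token $a_h$ belongs to a vocabulary of size at most $A$, which may depend on $h$. Write $s_h=(x,a_1,\dots,a_{h-1})$ for the prefix. We are given a base policy $\pi_0$ with full support and features $\phi_h(s,a)\in\mathbb R^{d_h}$, where $d_h\le d$ and $\|\phi_h\|\le1$. The policy class is

$$\pi_\theta(a\mid s_h)=\pi_0(a\mid s_h)\exp\big(\theta_h^\top\phi_h(s_h,a)-\Phi_h(\theta_h;s_h)\big),$$

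where $\Phi_h$ is the log-partition function. Let $\ell_\theta(x,y)=\ln\frac{\pi_\theta(y|x)}{\pi_0(y|x)}$. We write $\theta_{\ge h}$ and $\theta_{>h}$ for blocks of parameters. All vector norms are Euclidean.

Each labeled response has an independently drawn reward $R\in[0,1]$ with mean $r(x,y)$. We write $J(\pi)$ for the expected reward of $\pi$. One step of REBEL with step size $\eta\ge1$ aims at the policy $\pi^\star\propto\pi_0e^{\eta r}$, which maximizes $J(\pi)-\eta^{-1}\mathbb E_x\mathrm{KL}(\pi\|\pi_0)$. We allow $\eta$ to be large, so $\pi^\star$ can be far from $\pi_0$.

**Assumption 1 (Realizability).** $\pi^\star=\pi_{\theta^\star}$ for some $\theta^\star$ in $\Theta=\{\theta:\max_h\|\theta_h\|\le B\}$. Equivalently, $r(x,y)=c(x)+\ell_{\theta^\star}(x,y)/\eta$ for some function $c$.

Up to scaling, the REBEL regression on a dataset of pairs is

$$\min_{\theta\in\Theta}\ \sum_{(x,y,y',R,R')}\big(\ell_\theta(x,y)-\ell_\theta(x,y')-\eta(R-R')\big)^2. \tag{1}$$

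We denote the distribution of logged responses by $\mu$. Following Gao et al., let $C_{\mu\to\pi}=\sup_{x,y}\pi(y|x)/\mu(y|x)$.

Since $\|\nabla\ell_\theta\|\le2\sqrt H$, an estimate with $\|\theta-\theta^\star\|\le\alpha$ satisfies

$$\sup_{x,y}|\ell_\theta-\ell_{\theta^\star}|\le2\sqrt H\alpha,\qquad |J(\pi_\theta)-J(\pi^\star)|\le2\sqrt H\alpha. \tag{2}$$

It therefore meets REBEL's regression assumption for this step under every distribution, with error $16H\alpha^2/\eta^2$. Our goal is to compute such an estimate.

### 2.1 Deriving REWIND

The prediction in (1) contains $\sum_{h\ge2}[\Phi_h(\theta_h;s'_h)-\Phi_h(\theta_h;s_h)]$. With binary tokens this is a network with one hidden layer of softplus units. Three observations let us fit it.

**Shared prefixes cancel partition functions.** A *sampler* $\nu$ is a procedure that completes any prefix. Given $y$, keep its first $h-1$ tokens and complete them afresh with $\nu$. We call the result $\tilde y$ the *twin of $y$ at position $h$*. Define

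$$F_\theta=\ell_\theta(x,y)-\ell_\theta(x,\tilde y),\qquad Z_h(\theta)=\nabla_{\theta_{\ge h}}F_\theta.$$

Then $F_\theta$ does not depend on $\theta_{<h}$ and is affine in $\theta_h$. Also, $\|Z_h(\theta)\|\le4\sqrt H$.

**The twin needs no label.** If $y$ was itself drawn from $\nu$, then $y$ and $\tilde y$ are exchangeable. Swapping them changes the sign of $Z_h$, so

$$\mathbb E\big[Z_h\,(r(x,y)-r(x,\tilde y))\big]=\mathbb E\big[Z_h\,(2R-1)\big].$$

This identity is the reason we need to know the sampler.

**Later positions can be linearized.** Suppose $\theta_{>h}$ is known to accuracy $\alpha$. If we froze it and fitted only $\theta_h$, the bias would be of order $\alpha$ and could multiply at each position. We instead refit a linear correction to every later block. The remaining bias is of order $\alpha^2$.

> **Algorithm 1: REWIND**
>
> **Input:** $Hm$ records $(x,y,R)$, split into batches $\mathcal D_1,\dots,\mathcal D_H$; a sampler $\nu$; step size $\eta$.
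>
> Initialize $\theta=0$. For $h=H,H-1,\dots,1$:
>
> 1. For each record in $\mathcal D_h$, draw an unlabeled twin at position $h$.
> 2. Solve the linear least squares problem
> $$\hat v\in\arg\min_v\sum_{\mathcal D_h}\big(F_\theta+Z_h(\theta)^\top v-\eta(2R-1)\big)^2.$$
> 3. Set $\theta_{\ge h}\leftarrow\theta_{\ge h}+\hat v$.
>
> **Output:** $\theta$.

Gao et al. show that one Gauss–Newton step on their loss is a natural policy gradient update. We will show that $H$ such steps, taken on suffixes in this order, approximate the global solution.

## 3 Understanding the Regression Through Coverage

For a sampler $\nu$, define

$$\lambda(\nu)=\min_h\ \lambda_{\min}\Big(\mathbb E\big[Z_h(\theta^\star)Z_h(\theta^\star)^\top\big]\Big),$$

where both $y$ and its twin come from $\nu$. This quantity concerns only the true parameter. It is bounded below under token-level conditions on the base model.

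A *state map* assigns a state to each prefix so that $\pi_0$ and $\phi_h$ depend only on the state, and the next state is determined by the current state and token. The identity is always a state map. No algorithm in this paper needs to know the map.

**Assumption 2 (Token-level coverage).** For some state map:

- (i) $\mathbb E_{s_h\sim\pi_0}\big[\mathrm{Cov}_{a\sim\pi_0(\cdot|s_h)}\,\phi_h(s_h,a)\big]\succeq\kappa I$ for every $h$.
- (ii) For every $j$, the policy that follows $\pi_0$ for $j$ tokens and then follows $\pi^\star$ visits each state–token pair, at each position, with probability at most $C$ times that of $\pi_0$.

With the identity map, $C$ bounds the density ratio of $\pi^\star$ to $\pi_0$ on suffixes. When prefixes merge into common states, $C$ can be constant even though $C_{\pi_0\to\pi^\star}$ is exponential in $H$.

**Claim 1.** *Under Assumptions 1 and 2, every sampler $\nu$ satisfies*

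$$\lambda(\nu)\ge\frac{2\kappa}{C_{\nu\to\pi_0}\,C\,H^2}.$$

**Claim 2 (Logged data suffice statistically).** *Suppose Assumption 1 holds and $\lambda(\mu)\ge\lambda>0$. For independent $y,y'\sim\mu(\cdot|x)$, the excess population loss in (1) of every $\theta$ is at least*

$$\frac\lambda4\min\{\|\theta-\theta^\star\|^2,\lambda\}.$$

*Consequently, for $\alpha\le\sqrt\lambda$, every global minimizer of (1) on $\tilde O\big((BH+\eta)^4dH/(\lambda^2\alpha^4)\big)$ pairs is within $\alpha$ of $\theta^\star$ with high probability.*

The proofs are in Appendices A and B. The estimator in Claim 2 uses no information about $\mu$, but it requires global nonconvex optimization.

## 4 Theoretical Analysis

### 4.1 With the sampler, the regression takes polynomial time

For upper bounds we count arithmetic operations, including $\exp$ and $\ln$, and calls to $\phi$, $\pi_0$ and $\nu$.

**Theorem 1.** *Suppose Assumption 1 holds and $\lambda(\nu)\ge\lambda$ for some $\lambda\in(0,1]$. Fix $0<\alpha\le\sqrt\lambda/16$ and $\zeta\in(0,1)$. Let the responses come from a distribution $\mu$ with*

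$$\tau:=\mathbb E_x\,\mathrm{TV}\big(\mu(\cdot|x),\nu(\cdot|x)\big)\le\frac{\lambda\alpha}{256\,\eta H}.$$

*There is an absolute constant $c_0$ such that, if*

$$m\ge c_0\,\frac{\eta^2H}{\lambda^2\alpha^2}\ln\frac{2dH}{\zeta},$$

*then REWIND returns $\theta$ with $\|\theta-\theta^\star\|\le\alpha$ with probability at least $1-\zeta$. It runs in time $\mathrm{poly}(m,d,H,A)$.*

**Corollary 1.** *Suppose Assumptions 1 and 2 hold and $C_{\mu\to\pi_0}\le K$. Then $\theta^\star$ can be estimated to accuracy $\alpha$ with high probability, using time and samples $\mathrm{poly}(d,H,A,\eta,C,K,1/\kappa,1/\alpha)$, in each of the following cases:*

- *(a) The responses come from $\pi_0$.*
- *(b) The learner can complete prefixes with $\mu$, or with a model whose total variation distance from $\mu$ is below a fixed inverse polynomial in these parameters.*
- *(c) Each record includes its sampling probability $\mu(y|x)$.*

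Case (a) includes the first iteration of hybrid REBEL, where one response in every pair comes from $\pi_0$ and the other is arbitrary. Case (b) reduces learning from logs to imitating them. The proofs are in Appendix C.

**Remark 1 (A fixed amount of on-policy data is enough).** Suppose $\lambda(\pi_0),\lambda(\mu)\ge\lambda$. On-policy data are needed only to reach accuracy $\sqrt\lambda/16$. From there, Gauss–Newton steps on logged pairs reach any accuracy with no knowledge of $\mu$ (Appendix C).

### 4.2 Without the sampler, no efficient learner succeeds

For $S\subseteq[n]$ and $w\in\{0,1\}^n$, let $\chi_S(w)=(-1)^{\sum_{i\in S}w_i}$. An *LPN sample* is a pair $(w,\sigma)$, where $w$ is uniform and $\sigma$ equals $\chi_S(w)$ with probability $3/4$ and $-\chi_S(w)$ otherwise. The LPN assumption (Blum et al., 1993) says that, for uniform $S$, no polynomial-time algorithm distinguishes such samples from uniform pairs with non-negligible advantage.

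A *learner* receives the model $(\pi_0,\phi,\eta)$ and independent records $(x,y,R)$ with $y\sim\mu$. It may output any policy $\hat\pi$. Its running time includes the time to generate one response from $\hat\pi$. Our instances have a single prompt, so the learner may form pairs or groups of any size.

**Theorem 2.** *For every $n\ge2$ and $\delta\in(0,1/2]$ there is an explicit model with binary tokens, uniform $\pi_0$, and $d,H,B,\eta\le\mathrm{poly}(n,1/\delta)$, together with a finite family of instances, such that the following hold.*

1. *Each instance satisfies Assumptions 1 and 2 with $C=2$ and $\kappa=1/(4d)$.*
2. *For every response, $|\mu(y)/\pi_0(y)-1|\le\delta$, and the reward noise satisfies $|R-r(y)|\le\delta$.*
3. *Each instance has $J(\pi^\star)\ge1-\delta$ and $|J(\pi_0)-\frac12|\le\delta$.*
4. *Suppose a time-$T$ learner has $\mathbb E\,J(\hat\pi)\ge\frac12+\delta+\varepsilon$ on a uniformly random instance. Then LPN in dimension $n$ has a distinguisher with running time $\mathrm{poly}(T,n,1/\delta)$ and advantage at least $\varepsilon-O(nTe^{-n/2})$.*

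Take $\delta=n^{-c}$ for any constant $c>0$. Under LPN, every polynomial-time learner earns at most $1/2+o(1)$. On the same instances, Claim 2 gives reward $1-o(1)$ from polynomially many samples, and Corollary 1 gives it in polynomial time once the sampling probabilities are supplied. In particular, no efficient method minimizes (1) to arbitrary inverse-polynomial excess loss.

The proof, in Appendix D, rests on a short identity. We construct rewards $r\approx\frac12+\gamma(t-\chi)$, where $t$ collects the logits of the chosen tokens and $\chi=\pm1$ is a secret parity computed by the partition functions. Under $\pi_0$, linear regression recovers $t$. We tilt $\pi_0$ by the factor $1+\chi t$, which is close to one on typical responses. Then

$$(1+\chi t)(t-\chi)=\chi\,(t^2-1).$$

Every informative term in the data distribution is now multiplied by the parity. The remaining difficulty is that $t$ depends on the same secret as $\chi$, so the reduction must generate these data without knowing either.

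**Remark 2 (Light filtering suffices).** The hard logs can be produced by sampling from $\pi_0$ and discarding each response with probability at most $2\delta$ before it is labeled. Under LPN, the surviving responses are computationally indistinguishable from unfiltered ones. Theorem 2 also shows that the tolerance $\tau$ in Theorem 1 has to shrink polynomially with the size of the problem.

### 4.3 An unconditional separation at constant concentrability

Theorem 2 uses token-level coverage. We now show that the separation persists when REBEL's sequence-level coefficient is constant for the whole class.

A *statistical query* algorithm (Kearns, 1998) accesses the data by requesting expectations of $[-1,1]$-valued functions of a labeled pair. Each answer may be perturbed by up to a stated tolerance. The model includes gradient methods whose guarantees tolerate inverse-polynomial errors in the gradients. It also includes REWIND, which uses the data only through the averages in its normal equations.

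**Theorem 3.** *For every integer $D\ge1$ and every $\delta\in(0,1/2]$ there is a constant $C$ such that, for all large $n$, there is a single-prompt model and a family of instances with the following properties.*

1. *$H=n+1$, $A\le C$, and $d,B,\eta,1/\kappa\le Cn^2$. Assumptions 1 and 2 hold with the identity state map.*
2. *$|\mu(y)/\pi_0(y)-1|\le\delta$ for every $y$, and $C_{\mu\to\pi_\theta}\le C$ for every $\theta$.*
3. *$J(\pi^\star)\ge0.74$. For every algorithm making at most $n^{D/2}$ statistical queries of tolerance $n^{-D/4}$, some instance and some valid oracle give $\mathbb E\,J(\hat\pi)\le0.55$.*

Since $D$ is arbitrary, no statistical query algorithm has complexity polynomial in these parameters. The proof is in Appendix E.

## 5 Related Work

**On-Policy and Offline Fine-Tuning.** Song et al. (2024) and Kim et al. (2026) explain the benefit of on-policy data through coverage. Swamy et al. (2025) attribute it to the relative simplicity of reward models. Our separation holds the function class, the coverage and the amount of interaction fixed.

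**Efficient Policy Optimization.** Huang et al. (2026) give end-to-end guarantees for on-policy REBEL with softmax policies over entire responses, where the regression is convex. The closest algorithmic work is Foster, Mhammedi and Rohatgi (2025). They learn MDPs whose optimal regularized value function is linear, using adaptive exploration with resets. Their analysis also exploits the second-order effect of downstream errors under KL regularization. They need less coverage than we do, while REWIND uses a fixed batch and never labels a branched response. The backward sweep goes back to Bagnell et al. (2003). Jia, Rakhlin and Xie (2025) show that state–action coverage suffices statistically for learning from outcome rewards, and our Claims 1 and 2 are in that spirit.

**Propensities and Confounding.** Robins and Ritov (1997) show that known sampling probabilities can be statistically indispensable when the outcome model is unrestricted. Our lower bounds are a computational counterpart in a correctly specified parametric model. The unlabeled twin is a form of the centering used in semiparametric regression and bandits (Robinson, 1988; Krishnamurthy et al., 2018).

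**Computational Lower Bounds.** Kane et al. (2022) and Golowich et al. (2024) prove hardness results for RL in which interaction is allowed. Our instances become easy with one batch from the base model. Hardness results for shallow networks (e.g., Daniely and Vardi, 2021) do not apply directly, because here each hidden unit's input also appears linearly in the label. We hide those linear terms by reweighting. To simulate secret-dependent terms we shift LPN inputs, an idea from key-dependent message security (Applebaum et al., 2009). The last step of Theorem 3 follows the Fourier method of Blum et al. (1994).

## 6 Conclusion and Future Work

For autoregressive linear softmax policies with nondegenerate features, coverage makes relative reward regression statistically easy. Knowledge of the sampler makes it computationally easy as well, and without that knowledge it is hard in the worst case. This gives a second purpose to the on-policy response in each REBEL pair, and a reason to store sampling probabilities with released data.

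The lower bounds use a logging distribution that depends on the unknown reward, and they do not show that any existing dataset is hard. They also use reward noise, although Theorem 2 needs only an inverse-polynomial amount. We leave open the noiseless case, whether Assumption 2(i) can be dropped, and whether Theorem 1 extends to Bradley–Terry labels.

## Appendix A: Proof of Claim 1

Fix $h$ and a unit vector $v=(v_h,\dots,v_H)$. Put

$$g_k(s,a)=v_k^\top\big(\phi_k(s,a)-\mathbb E_{a'\sim\pi^\star(\cdot|s)}\phi_k(s,a')\big),\qquad G=\sum_{k\ge h}g_k(s_k,a_k).$$

Then $v^\top Z_h(\theta^\star)=G(y)-G(\tilde y)$. Let $K=C_{\nu\to\pi_0}$ and $\bar G(s_h)=\mathbb E_\nu[G\mid s_h]$. Since $\nu\ge\pi_0/K$,

$$\mathbb E\,(v^\top Z_h(\theta^\star))^2=2\,\mathbb E_\nu(G-\bar G)^2\ge\frac2K\,\mathbb E_{\pi_0}(G-\bar G)^2\ge\frac2K\,W, \tag{3}$$

where $W=\mathbb E_{\pi_0}\mathrm{Var}_{\pi_0}(G\mid s_h)$.

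For $j\ge h$, define

$$V_j(s)=\mathbb E_{\pi_0}\Big[\sum_{k\ge j}g_k\,\Big|\,s_j=s\Big],\qquad U_j=g_j(s_j,a_j)+V_{j+1}(s_{j+1})-V_j(s_j),$$

with $V_{H+1}=0$. Transitions are deterministic, so $U_j$ is a function of the state and token at position $j$. Along every response,

$$\sum_{k\ge j}g_k=V_j(s_j)+\sum_{k\ge j}U_k. \tag{4}$$

Under $\pi_0$ the $U_k$ are martingale differences. Hence $W=\sum_{k\ge h}\mathbb E_{\pi_0}U_k^2$.

Now fix $(s_j,a_j)$ and average (4) over a continuation drawn from $\pi^\star$. Each $g_k$ with $k>j$ has mean zero, so

$$g_j(s_j,a_j)-V_j(s_j)=\mathbb E_{\pi^\star}\Big[\sum_{k\ge j}U_k\,\Big|\,s_j,a_j\Big].$$

Square this identity and average over $(s_j,a_j)\sim\pi_0$. By Assumption 2(i), the left side is at least $\kappa\|v_j\|^2$. By Jensen's inequality, Cauchy–Schwarz and Assumption 2(ii), the right side is at most $HCW$. Summing over $j$ gives $\kappa\le H^2CW$. Together with (3), this proves the claim. ∎

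## Appendix B: Proof of Claim 2

**Lemma 1.** *Consider twins at position $h$. For any $\theta$, let $\Delta=\theta^\star-\theta$. For both $\theta^\circ=\theta$ and $\theta^\circ=\theta^\star$,*

$$\big|F_{\theta^\star}-F_\theta-Z_h(\theta^\circ)^\top\Delta_{\ge h}\big|\le\tfrac12\|\Delta_{>h}\|^2.$$

*Moreover, $\|Z_h(\theta)-Z_h(\theta^\star)\|\le2\|\Delta_{>h}\|$.*

*Proof.* The twins share $s_h$, so the only nonlinear part of $F_\theta$ is

$$\sum_{k>h}\Phi_k(\theta_k;\tilde s_k)-\sum_{k>h}\Phi_k(\theta_k;s_k).$$

The Hessian of $\Phi_k$ is a covariance matrix of vectors of norm at most one, so it lies between $0$ and $I$. Each of the two sums therefore has a first-order Taylor remainder in $[0,\frac12\|\Delta_{>h}\|^2]$ and a 1-Lipschitz gradient. Both statements follow. ∎

*Proof of Claim 2.* Let $f=\ell_{\theta^\star}-\ell_\theta$. By Assumption 1, the excess population loss equals $2\,\mathbb E\,\mathrm{Var}_\mu(f\mid x)$. By the law of total variance, for every $h$ it is at least

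$$2\,\mathbb E\,\mathrm{Var}_\mu(f\mid s_h)=\mathbb E(F_{\theta^\star}-F_\theta)^2,$$

where the twins are drawn from $\mu$ at position $h$.

Choose the largest $h$ with $\|\Delta_{\ge h}\|>\sqrt\lambda$, or $h=1$ if there is none. Then $\|\Delta_{>h}\|^2\le\sqrt\lambda\,\|\Delta_{\ge h}\|$. Lemma 1 and the triangle inequality give

$$\sqrt{\mathbb E(F_{\theta^\star}-F_\theta)^2}\ge\sqrt\lambda\,\|\Delta_{\ge h}\|-\tfrac12\|\Delta_{>h}\|^2\ge\tfrac12\sqrt\lambda\,\|\Delta_{\ge h}\|.$$

Since $\|\Delta_{\ge h}\|\ge\min\{\|\Delta\|,\sqrt\lambda\}$, the first assertion follows.

On $\Theta$, each summand of (1) lies in $[0,(4BH+\eta)^2]$ and is $8\sqrt H(4BH+\eta)$-Lipschitz in $\theta$. Apply Hoeffding's inequality over a net of $\Theta\subset\mathbb R^{\le dH}$. With the stated number of pairs, the average loss is uniformly within $\lambda\alpha^2/10$ of its expectation with high probability. A minimizer then has excess loss below $\lambda\alpha^2/4$, which forces $\|\Delta\|<\alpha$. ∎

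## Appendix C: Proof of Theorem 1 and Its Consequences

We use two standard bounds for the average of $m$ i.i.d. terms.

- Suppose the terms are positive semidefinite $N\times N$ matrices of norm at most $b$, with mean $\succeq\lambda'I$. Then their average is $\succeq\lambda'I/2$ except with probability $Ne^{-m\lambda'/(8b)}$ (Tropp, 2012).
- Suppose the terms are vectors of norm at most $b$. Then their average is within $b(1+\sqrt{2\ln(1/\zeta')})/\sqrt m$ of its mean except with probability $\zeta'$, by the bounded differences inequality.

*Proof of Theorem 1.* We show by downward induction that $\|\theta_{\ge h}-\theta^\star_{\ge h}\|\le\alpha$ after stage $h$. Condition on the earlier stages. Let $\theta$ be the current parameter, $\Delta=\theta^\star-\theta$ and $Z=Z_h(\theta)$. The induction hypothesis is $\|\Delta_{>h}\|\le\alpha$, which is vacuous for $h=H$. We assume nothing about $\Delta_h$.

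Call the law of $(x,y,R,\tilde y)$ *ideal* when $y\sim\nu$. The actual law is within total variation distance $\tau$ of the ideal one, because both generate $(R,\tilde y)$ from $(x,y)$ in the same way.

**Design.** Under the ideal law, Lemma 1 gives $\mathbb E(v^\top Z)^2\ge(\sqrt\lambda-2\alpha)^2\ge3\lambda/4$ for every unit vector $v$. Under the actual law this expectation is at least $3\lambda/4-16H\tau\ge\lambda/2$. Thus

$$\hat\Sigma:=\frac1m\sum ZZ^\top\succeq\frac\lambda4I,$$

except with probability $dHe^{-m\lambda/(256H)}\le\zeta/(2H)$.

**Noise.** Decompose the regression target as

$$\eta(2R-1)-F_\theta=Z^\top\Delta_{\ge h}+e+\xi,\qquad\xi=\eta(2R-1)-F_{\theta^\star}.$$

Lemma 1 gives $|e|\le\alpha^2/2$. Assumption 1 gives $F_{\theta^\star}=\eta(r(x,y)-r(x,\tilde y))$. Therefore $|\xi|\le2\eta$ and

$$\mathbb E[\xi\mid x,y,\tilde y]=\eta\,\big(r(x,y)+r(x,\tilde y)-1\big).$$

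This expression is symmetric in the twins, while $Z$ is antisymmetric. Hence $\mathbb E[Z\xi]=0$ under the ideal law.

Since $\|Z\xi\|\le8\eta\sqrt H$, the actual mean of $Z\xi$ has norm at most $16\eta\sqrt H\,\tau\le\lambda\alpha/16$. By the choice of $m$, we get $\|\frac1m\sum Z\xi\|\le\lambda\alpha/8$ except with probability $\zeta/(2H)$.

**Update.** The normal equations give

$$\hat v-\Delta_{\ge h}=\hat\Sigma^{-1}\frac1m\sum Z(e+\xi).$$

Least squares is an orthogonal projection, so the contribution of $e$ has norm at most $\lambda_{\min}(\hat\Sigma)^{-1/2}\max|e|$. Therefore

$$\|\hat v-\Delta_{\ge h}\|\le\frac2{\sqrt\lambda}\cdot\frac{\alpha^2}2+\frac4\lambda\cdot\frac{\lambda\alpha}8\le\frac9{16}\alpha. \tag{5}$$

This closes the induction, and a union bound over the $H$ stages gives the probability. Each stage evaluates $O(mH)$ token distributions and solves one linear system of dimension at most $dH$. ∎

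*Proof of Corollary 1.* For (a), and for (b) with an exact sampler, combine Theorem 1 with Claim 1.

For a model $\nu$ at distance $\tau$ from $\mu$, use $G$ and $\bar G$ from (3). Since $|G-\bar G|\le4\sqrt H$,

$$\mathbb E_\nu(G-\bar G)^2\ge\mathbb E_\mu\mathrm{Var}_\mu(G\mid s_h)-16H\tau.$$

Hence $\lambda(\nu)\ge\lambda(\mu)-32H\tau$, and Theorem 1 applies when $\tau$ is a small enough inverse polynomial.

For (c), keep each record with probability $\pi_0(y|x)/(K\mu(y|x))$. For every prompt the acceptance probability is $1/K$, and accepted responses have law $\pi_0$. This reduces (c) to (a). ∎

*Proof of Remark 1.* A logged pair is a pair of $\mu$-twins at position 1. Suppose $\|\theta-\theta^\star\|\le\alpha\le\sqrt\lambda/16$. Run stage 1 on $m$ fresh logged pairs, with $R-R'$ in place of $2R-1$. The noise $\xi$ then has conditional mean zero and is still bounded by $2\eta$, so (5) holds. Each repetition, with $m$ chosen for the current $\alpha$, multiplies the error bound by $9/16$. ∎

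## Appendix D: Proof of Theorem 2

### D.1 The instances

Let $I$ be the set of even integers in $\{0,\dots,n\}$, and let $k=|I|\le n$. Let $G$ be the smallest odd integer that is at least $1/\delta$. Set

$$L=16Gn^4,\qquad M=n\big(8Gn^4(kL+2)\big)^2,\qquad\gamma=\frac1{2(kL+4)},\qquad\eta=\frac{nM}{2\gamma}.$$

An instance is indexed by a set $S\subseteq[n]$ and a sign $b\in\{\pm1\}$. Tokens are $\pm1$. The first $n$ tokens encode a string $w\in\{0,1\}^n$. Write $z=\sum_{i\in S}w_i$ and $\chi=\chi_S(w)=(-1)^z$.

For $i\in I$, define

$$p_i(z)=4(z-i)^2-1,\qquad\bar p_i(z)=L-p_i(z).$$

On $\{0,\dots,n\}$ we have $1\le|p_i|\le4n^2$ and $\bar p_i\ge L/2$. The value $p_i(z)$ is negative only at $z=i$, where it equals $-1$. Therefore

$$\sum_{i\in I}\big(|p_i(z)|+|\bar p_i(z)|\big)=kL+2\cdot\mathbf 1\{z\text{ even}\}=kL+1+\chi. \tag{6}$$

The remaining tokens form $2k$ blocks of length $M$, one for each of these polynomials. Thus $H=n+2kM$. Let $u_h$ be the polynomial of the block containing position $h$. Call the $kM$ tokens in the blocks of the $\bar p_i$ *heavy*.

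**Features.** For $h\le n$, let $\phi_h=a/2$ and $\theta^\star_h=0$. For $h>n$, let $\phi_h=\frac a2\psi(w)$, where $\psi(w)$ lists the $d$ parities of at most two bits of $w$, each divided by $\sqrt d$. Then $\|\psi\|=1$ and $\mathbb E\,\psi\psi^\top=I_d/d$.

Since $u_h(z)$ has degree at most two in $w$, we can choose $\theta^\star_h$ so that $\theta_h^{\star\top}\psi(w)=nb\,u_h(z)$. By Parseval's identity, its norm is at most $B=n(L+1)\sqrt d$. The resulting policy is

$$\pi^\star(a\mid s_h)=\frac1{1+e^{-nba\,u_h(z)}}\qquad(h>n).$$

After position $n$, take the state to be $(w,h)$. The string $w$ is uniform under both $\pi_0$ and $\pi^\star$, and every token has probability $1/2$ under $\pi_0$. So Assumption 2 holds with $C=2$ and $\kappa=1/(4d)$.

**Rewards.** Define

$$r(y)=\frac12+\gamma(kL+1)+\frac1\eta\sum_{h>n}\ln\pi^\star(a_h\mid s_h),\qquad t(y)=\frac bM\sum_{h>n}a_hu_h(z).$$

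Assumption 1 holds by construction. Use (6) and the identity $-\ln(1+e^{-q})=\frac12(q-|q|)-\ln(1+e^{-|q|})$ to obtain

$$r(y)=\frac12+\gamma(t-\chi)-\epsilon(y),\qquad0\le\epsilon(y)\le4\gamma e^{-n}. \tag{7}$$

By (6), $|t|\le kL+2$, so $r\in[0,1]$. The observed reward $R$ is obtained by rounding $r$, randomly and without bias, to an adjacent multiple of $1/G$. Hence $|R-r|\le\delta$.

Let $f(y)$ be the fraction of heavy tokens that equal $b$. We have $|t-kL(2f-1)|\le8kn^2$ and $\gamma kL=\frac12-4\gamma$. Thus (7) gives

$$|r(y)-f(y)|\le\gamma(8kn^2+6)\le7n^2/L\le\delta/2. \tag{8}$$

Under $\pi_0$, $\mathbb Ef=1/2$. Under $\pi^\star$, $\mathbb Ef\ge1-e^{-nL/2}\ge1-\delta/2$. This proves item 3.

**Logging distribution.** Let $\mathcal E$ be the event that the tokens in every block have sum at most $\sqrt{nM}$ in absolute value. This event does not depend on $(S,b)$. Hoeffding's inequality gives $\pi_0(\mathcal E^c)\le4ne^{-n/2}$. On $\mathcal E$, for every $S$,

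$$|t|\le(kL+2)\sqrt{n/M}=\frac1{8Gn^4}. \tag{9}$$

Set

$$\mu(y)=\pi_0(y)\,\big(1+\mathbf 1_{\mathcal E}\,\chi\,t\big).$$

Negating all tokens after position $n$ preserves $\mathcal E$ and $\chi$ and negates $t$. So $\mu$ is a probability distribution. By (9), $|\mu/\pi_0-1|\le\delta$. This completes items 1 and 2.

### D.2 The law of a record

Let $\beta=2G\gamma\le1/(16n^4)$. On $\mathcal E$, (7) and (9) give $|r-\frac12|\le\frac1{2G}$. Since $G$ is odd, it follows that $R=\frac12+\frac o{2G}$ for a sign $o$ with

$$\mathbb E[o\mid y]=\beta(t-\chi)-2G\epsilon(y).$$

If we drop the last term, the density of $(y,o)$ on $\mathcal E$, relative to the uniform distribution, is

$$(1+\chi t)\big(1+o\beta(t-\chi)\big)=1+\chi\,\big(t+o\beta(t^2-1)\big).$$

Accordingly, define

$$Q_S(y,o)=\mathbf 1_{\mathcal E}\,\big(t+o\beta(t^2-1)\big),$$

and let $P_{S,b}$ be the distribution with density $1+\chi_S(w)Q_S(y,o)$. This density integrates to one, by the sign symmetry of $t$ and of $o$. A true record differs in law from $(y,\frac12+\frac o{2G})$ under $P_{S,b}$ only through $\mathcal E^c$ and $\epsilon(y)$. The total variation distance is at most $5ne^{-n/2}$.

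### D.3 Generating records from LPN samples

**Lemma 2.** *There is a polynomial-time procedure that takes $b$ and one sample, and outputs a pair $(y,o)$ with probability $1/2$. Given an LPN sample with secret $S$, the output has law $P_{S,b}$. Given a uniform sample, the output is uniform.*

*Proof.* Let $\mathcal V$ be the set of vectors in $\{0,1\}^n$ with at most four ones, so that $|\mathcal V|\le n^4$. Fix $(y,o,b)$ and view $Q_S$ as a function of the indicator vector of $S$. It is a polynomial of degree at most four in $z$, and $z$ is linear in that vector. Its Fourier expansion therefore has the form

$$Q_S(y,o)=\sum_{v\in\mathcal V}c_v(y,o)\,\chi_S(v).$$

The coefficients do not depend on $S$, and they can be computed in polynomial time by expanding the polynomial. Since (9) holds for every $S$,

$$|c_v|\le\max_S|Q_S|\le\frac1{8n^4}+\frac1{16n^4}\le\frac1{2|\mathcal V|}.$$

Given a sample $(w',\sigma)$, draw $v\in\mathcal V$ uniformly and set $w=w'\oplus v$. Draw the remaining tokens and $o$ uniformly. Output $(y,o)$ with probability

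$$\tfrac12\big(1+2|\mathcal V|\,\sigma\,c_v(y,o)\big)\in[0,1].$$

The proposal $(y,o)$ is uniform and independent of $v$. For an LPN sample, $\mathbb E[\sigma\mid y,o,v]=\frac12\chi_S(w)\chi_S(v)$. Averaging over $v$, the proposal is accepted with probability $\frac12(1+\chi_S(w)Q_S(y,o))$. For a uniform sample, every proposal is accepted with probability $1/2$. ∎

### D.4 The distinguisher

Choose $b$ uniformly. Generate $T$ records by Lemma 2, allowing $n$ attempts for each. Run the learner for at most $T$ steps to obtain one response. If any of these steps fails, use a fixed response. Pick a uniformly random heavy token of the response, and output 1 if it equals $b$.

Given uniform samples, the response is independent of $b$. The output is then 1 with probability $1/2$.

Given LPN samples, the records are jointly within total variation distance $O(nTe^{-n/2})$ of true records from the uniformly random instance $(S,b)$. By (8), the output is 1 with probability at least

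$$\mathbb E\,J(\hat\pi)-\delta/2-O(nTe^{-n/2}).$$

This proves item 4. ∎

## Appendix E: Proof of Theorem 3

### E.1 A reweighting polynomial

**Lemma 3.** *For every $D$ and $\delta$, there are an integer $k\ge13$, an even integer $q\ge2k$, and a polynomial $p$ of degree at most $k-D-3$ such that $|p|\le\delta$ on $\{0,\dots,k\}$ and*

$$\mathbb E\Big[(i+X)^2-\frac k2\,p(i+X)\Big]=0\quad\text{for }i=0,\dots,D, \tag{10}$$

*where $X\sim\mathrm{Bin}(k-D,1/q)$.*

*Proof.* A function $p$ on $\{0,\dots,k\}$ agrees with a polynomial of degree at most $k-D-3$ if and only if

$$\sum_{j=0}^k(-1)^j\binom kj\,p(j)g(j)=0\quad\text{for all polynomials }g\text{ of degree at most }D+2. \tag{11}$$

Necessity holds because the $k$-th finite difference annihilates polynomials of degree below $k$. Sufficiency follows by counting dimensions.

Take $k$ large, and let $W$ consist of the $D+3$ consecutive integers starting at $\lfloor k/2\rfloor$. Treat $p(0),\dots,p(D)$ as free variables, and set $p=0$ at the other points outside $W$. Apply (11) to the Lagrange basis polynomials of $W$. This determines each $p(j)$ with $j\in W$ as a linear function of the free variables, with

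$$|p(j)|\le\frac{(D+1)\,k^{2D+2}}{\binom kj}\,\max_{i\le D}|p(i)|.$$

Fix $k\ge3D^2/\delta$ large enough that this factor is at most one for every $j\in W$.

Now (10) is a square linear system in the free variables. As $q\to\infty$, it converges to the nonsingular system $\frac k2p(i)=i^2$. For large even $q$ it therefore has a solution with $\max_{i\le D}|p(i)|\le3D^2/k\le\delta$. ∎

### E.2 The instances

Fix $k$, $q$ and $p$ from Lemma 3. Constants below may depend on them.

The first $n$ tokens form $w\in\mathbb Z_q^n$ and carry no parameters. The last token is $v\in\mathbb Z_q^k$. The base policy is uniform. An instance consists of an ordered tuple $S$ of $k$ distinct positions and a shift $b\in\mathbb Z_q^k$. Define

$$z=w_S+b,\qquad j=\#\{l:v_l=z_l\},\qquad\chi(v)=(-1)^{v_1+\dots+v_k}.$$

The sign $\chi$ is well defined because $q$ is even. Let

$$\pi^\star(v\mid w)\propto e^{n\,u(w,v)},\qquad u(w,v)=j^2+\frac k2\chi(v).$$

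For fixed $w$, the unique maximizer of $u$ is $v=z$. It exceeds every other value by at least $(2k-1)-k\ge1$.

**Features.** Consider the real functions of $(w,v)$ that have mean zero over $v$ for each $w$ and that, for each $v$, are sums of functions of at most two coordinates of $w$. They form a translation-invariant space of dimension $d=O(n^2)$. Let $\psi$ be its real orthonormal Fourier basis. Then $\|\psi\|^2\equiv d$, and we take $\phi_H=\psi/\sqrt d$.

This gives $\kappa=1/d$. The space contains $u-\mathbb E_vu$, so $\pi^\star$ is in the class with $B=O(n^2)$. Only the last token can differ in law from $\pi_0$, so Assumption 2(ii) holds with constant $q^k$.

**Rewards.** Let $\gamma=1/(4k^2)$ and $\eta=n/\gamma$. Let $R$ be Bernoulli with mean

$$r=\frac34+\frac1\eta\ln\pi^\star(v\mid w)=\frac12+\gamma\Big(j^2+\frac k2\chi(v)-\frac k2\chi(z)\Big)-O(e^{-n}).$$

For large $n$ we have $r\in[0,1]$, Assumption 1 holds, and $J(\pi^\star)\ge\frac34-\frac{k\ln q}\eta\ge0.74$.

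**Logging distribution.** Set

$$\mu(y)=\pi_0(y)\,\big(1+\chi(z)p(j)\big).$$

For fixed $v$, a polynomial of degree $e$ in $j$ is a sum of functions of at most $e$ coordinates of $z$. If $e<k$, it is orthogonal to $\chi(z)$. So $\mu$ is a probability distribution. It satisfies $|\mu/\pi_0-1|\le\delta$ and $\pi_\theta/\mu\le2q^k$ for every $\theta$. This proves items 1 and 2.

### E.3 The query lower bound

Let $o=2R-1$. Up to $O(e^{-n})$, the density of a record $(w,v,o)$ relative to the uniform distribution is $N+\Psi$, where

$$N=1+\gamma k\,o\,\chi(v),$$

$$\Psi=\chi(z)\Big[p(j)+2\gamma o\Big(j^2p(j)+\frac k2\chi(v)p(j)-\frac k2\Big)\Big]+2\gamma o\Big(j^2-\frac k2p(j)\Big).$$

The density $N$ does not depend on the instance.

Fix $(v,o)$. We claim that $\Psi$ has conditional mean zero given any $D$ coordinates of $z$. The bracket has degree at most $k-D-1$ in $j$. Each term in its expansion therefore leaves some unconditioned coordinate untouched, and $\chi(z)$ averages to zero over that coordinate. For the remaining term, conditioning gives $j=i+\mathrm{Bin}(k-D,1/q)$ for some $i\le D$, and (10) applies. Hence every Fourier character of $w$ that occurs in $\Psi$ is supported on more than $D$ positions, all in $S$.

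For a pair of records, the difference of densities is

$$\Gamma=(N+\Psi)(N'+\Psi')-NN'.$$

It is bounded by a constant. Treating $(w_i,w'_i)$ as a single coordinate, it has the same Fourier support property.

Let $g$ be a query with $|g|\le1$. Write $g=\sum_{U\subseteq[n]}g_U$, grouping its Fourier terms in $(w,w')$ by their support. Under the uniform measure, $\sum_U\|g_U\|^2\le1$, and Cauchy–Schwarz gives

$$\langle g,\Gamma\rangle^2\le\|\Gamma\|^2\sum_{U\subseteq S,\ |U|>D}\|g_U\|^2.$$

For a uniformly random instance, $\Pr(U\subseteq S)\le(k/n)^{|U|}$. Therefore $\mathbb E\langle g,\Gamma\rangle^2=O(n^{-D-1})$. By Markov's inequality, the expectation of $g$ under $NN'$ is a valid answer at tolerance $n^{-D/4}$, except with probability $O(n^{-D/2-1})$.

Let the oracle return this answer whenever it is valid, and the true expectation otherwise. Compare the algorithm with a reference run, using the same random coins, in which every answer comes from $NN'$. The queries of the reference run do not depend on the instance. By a union bound over its $n^{D/2}$ queries, the two runs coincide with probability $1-O(1/n)$.

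A response produced by the reference run is independent of $b$, so $z$ is uniform given that response. Thus $\mathbb E\chi(z)=0$ and $\mathbb Ej^2\le k/q+k^2/q^2\le1$. Its expected reward is at most $\frac12+\gamma(1+\frac k2)\le0.52$. The algorithm's reward, averaged over instances, is therefore at most $0.52+O(1/n)$. For large $n$, some instance gives at most $0.55$, which proves item 3. ∎
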